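# The price of leverage in high-dimensional estimation of quadratic variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether leverage, meaning dependence between the volatility and the Brownian motion driving the prices, makes the quadratic variation (QV) of a high-dimensional continuous Itô semimartingale harder to estimate. We show that it does, by an unbounded factor. Let $\nu_2$ and $\nu_\infty$ bound the trace and the spectral norm of the spot variance, and let $\nu_\Sigma$ bound the spectral norm of the QV. Under growth conditions on these parameters, the minimax risk in spectral norm from $n$ returns is asymptotically $2\sqrt{\nu_2\nu_\Sigma/n}$ without leverage and $\sqrt{2\log(\nu_\infty/\nu_\Sigma)}\sqrt{\nu_2\nu_\Sigma/n}$ with it. Realized variance (RV) attains both constants. The data cannot reveal which of the two error levels applies. Hence no data-driven shrinkage parameter for the penalized realized variance (PRV) tracks the error of RV in all models, and subsampling can understate this error by an unbounded factor. We also obtain oracle inequalities for the PRV that do not involve the dimension.

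## 1 Introduction

Risk measurement for a large portfolio starts from an estimate of the covariance matrix of its returns. With high-frequency data, the target is the quadratic variation (QV) $\Sigma=\int_0^1c_t\,dt$ of a $d$-dimensional log-price $Y$ with spot variance $c$. The usual estimator is the realized variance (RV),
$$\widehat\Sigma_n=\sum_{i=1}^n(\Delta_i^nY)(\Delta_i^nY)^\top,\qquad \Delta_i^nY=Y_{i/n}-Y_{(i-1)/n}.$$
For fixed $d$, its central limit theorem has the same form whether or not the volatility depends on the Brownian motion driving $Y$ (Barndorff-Nielsen and Shephard, 2004; Jacod and Protter, 2012). Such dependence is called leverage. It is therefore commonly viewed as a complication for the proofs that has no bearing on accuracy.

For large $d$, Christensen, Nielsen and Podolskij (2021), hereafter CNP, introduce the penalized realized variance (PRV) $\widehat\Sigma_n^\lambda$, which soft-thresholds the eigenvalues of RV at $\lambda/2$. Their guarantees hold on the event $\lambda\ge2\|\widehat\Sigma_n-\Sigma\|$, and they bound this spectral error under arbitrary leverage. Their lower bound, however, uses constant volatility, and their subsampling choice of $\lambda$ rests on the fixed-dimensional limit theorem. This suggests a question: *does leverage change how well a large QV can be estimated, and if so, can we tell from the data?*

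The literature does not appear to address it. With spot variance bounded by $\nu_2$ in trace and by $\nu_\infty$ in spectral norm, the bound of CNP has leading term $\sqrt{\nu_2\nu_\infty\log(d)/n}$. Koike (2023, Theorem 2.1) obtains $\nu_\infty\sqrt{d/n}$, and neither bound implies the other. For independent returns, the logarithm can often be removed (Koltchinskii and Lounici, 2017; Bandeira, Boedihardjo and van Handel, 2023; Brailovskaya and van Handel, 2024). In Bernstein-type inequalities, $d$ can be replaced by an intrinsic dimension (Minsker, 2017; Martinez-Taboada and Ramdas, 2026). Tropp (2026) moves the logarithm out of the leading term for matrix martingales by comparison with a Gaussian model fixed in advance. None of these results says whether every estimator must pay for leverage.

In this paper, we compute that price exactly. Suppose, for example, that there is no drift, $\operatorname{tr}(c_t)\le d$, $\|\Sigma\|\le1$, and $\|c_t\|\le d^\alpha$ with $\alpha\in(0,1)$. Thus variance may concentrate in some directions for short spells. If $d\to\infty$ and $n\asymp d^{\beta}$ with $\beta>1$, the minimax risk is asymptotically
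$$2\sqrt{\frac dn}\quad\text{without leverage},\qquad\qquad \sqrt{\frac{2\alpha\,d\log d}{n}}\quad\text{with leverage}.$$
The bounds of CNP and Koike exceed the second quantity by a power of $d$. Leverage also raises the sample size needed for consistency from $n\gg d$ to $n\gg d\log d$.

Our main contribution is the lower bound. We construct a volatility that responds to past estimation errors and aligns them, without changing the distribution of the observed returns. The construction uses the inverse Wishart prior, whose role in spectral-norm minimax theory is studied by Lee and Lee (2018). Liu (2026) also uses price-reactive characteristics to build observationally equivalent models, in a univariate problem with jumps and by a different mechanism. Our matching upper bound combines the exponential supermartingale method of Tropp (2011) with a moving barrier in the spirit of Batson, Spielman and Srivastava (2012), Srivastava and Vershynin (2013), and Allen-Zhu, Liao and Orecchia (2015).

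Section 2 states the upper bounds, the minimax theorems, and the consequences for selecting $\lambda$. Section 3 concludes. All proofs are in the appendix.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The law of $\Gamma\Gamma^\top$, for a $p\times N$ standard Gaussian matrix $\Gamma$, is $\mathcal W_p(N)$. The letters $\gamma$ and $C$ denote positive absolute constants that may change between occurrences. Limits are taken along sequences in which $n$, $d$ and all model bounds may vary, and $a\sim b$ means $a/b\to1$.

## 2 Theoretical framework

On a filtered probability space, let
$$dY_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a standard Brownian motion in dimension $d\ge2$, $\mu$ is progressively measurable, $\sigma$ is predictable, and $c_t=\sigma_t\sigma_t^\top$.

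**Assumption (A).** Almost surely, for all $t$,
$$|\mu_t|^2\le\nu_\mu,\qquad \operatorname{tr}(c_t)\le\nu_2,\qquad \|c_t\|\le\nu_\infty,\qquad \|\Sigma\|\le\nu_\Sigma,$$
for constants with $0<\nu_\Sigma\le\nu_\infty\le\nu_2$ and $0\le\nu_\mu\le\nu_2$.

The first three bounds are those of CNP. The fourth is no restriction, because $\nu_\Sigma=\nu_\infty$ is always admissible. We set
$$\ell=\log\frac{e\,\nu_\infty}{\nu_\Sigma},\qquad \rho_0=\sqrt{\frac{\nu_2\nu_\Sigma}{n}},\qquad \rho=\rho_0\sqrt\ell .$$

### 2.1 Upper bounds for the RV and the PRV

Our first result replaces $\log d$ by $\ell$, and its leading constant will turn out to be optimal.

**Theorem 2.1.** *Suppose that Assumption (A) holds. Let $\tau>0$, and let $\delta\in(0,1]$ satisfy $\delta^2\nu_2\ge4\nu_\infty\ell$. Then, with probability at least $1-3e^{-\tau}$,*
$$\|\widehat\Sigma_n-\Sigma\|\le(1+\gamma\delta)\sqrt{\frac{2\nu_2\nu_\Sigma\ell_\tau}{n}}+\frac{\gamma\nu_2\ell_\tau}{\delta n},\qquad \ell_\tau=\ell+\frac\gamma\delta\Big(1+\frac{\tau\nu_\infty}{\nu_2}\Big).$$

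The side condition can always be met by enlarging $\nu_2$, which leads to the next statement.

**Corollary 2.2.** *Suppose that Assumption (A) holds. For $\tau>0$, put $x=(\nu_2\ell+\nu_\infty\ell^2+\nu_\infty\tau)/n$, and take $\lambda\ge\gamma(\sqrt{\nu_\Sigma x}+x)$ with $\gamma$ sufficiently large. With probability at least $1-e^{-\tau}$, we have $2\|\widehat\Sigma_n-\Sigma\|\le\lambda$ and*
$$\|\widehat\Sigma_n^\lambda-\Sigma\|\le\min\{\lambda,\|\Sigma\|\},\qquad \|\widehat\Sigma_n^\lambda-\Sigma\|_2^2\le3\lambda^2\operatorname{rank}(\Sigma).$$

The choice $\nu_\Sigma=\nu_\infty$ gives $\ell=1$. Thus the factor $\log d$ in Theorem 2.5 of CNP can be dropped, and the drift bound may be as large as $\nu_2$ at no cost.

### 2.2 Minimax optimality

Let $\mathcal P$ be the class of all models satisfying Assumption (A). Let $\mathcal P_0$ be the subclass without leverage, in which $\sigma$ is independent of $W$. Define
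$$\mathcal R=\inf_{\widetilde\Sigma}\sup_{\mathbb P\in\mathcal P}\mathbb E\|\widetilde\Sigma-\Sigma\|,\qquad \mathcal R_0=\inf_{\widetilde\Sigma}\sup_{\mathbb P\in\mathcal P_0}\mathbb E\|\widetilde\Sigma-\Sigma\|,$$
where $\widetilde\Sigma$ ranges over measurable functions of the $n$ returns. **For the rest of Section 2 we assume $\nu_2\le d\nu_\Sigma$**, so that the trace bound can be attained throughout $[0,1]$.

The following is the main result.

**Theorem 2.3.**

*(i) It holds that $\mathcal R\ge\gamma^{-1}\min\{\nu_\Sigma,\rho\}$. If $\nu_\infty\ell\le\nu_2$, then also $\mathcal R\le\gamma\min\{\nu_\Sigma,\rho\}$.*

*(ii) If*
$$\ell\to\infty,\qquad \nu_\infty\ell=o(\nu_2),\qquad \rho=o(\nu_\Sigma),\tag{2.1}$$
*then*
$$\mathcal R\sim\sqrt2\,\rho\sim\sqrt{\frac{2\nu_2\nu_\Sigma}{n}\log\frac{\nu_\infty}{\nu_\Sigma}}.$$
*This risk is attained by RV, and by the PRV for any $\lambda=o(\rho)$.*

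To attribute the logarithm to leverage, we need the corresponding risk over $\mathcal P_0$. The upper bounds in this benchmark follow from known inequalities for independent summands.

**Theorem 2.4.** *Let $\tilde\nu=\nu_2+\nu_\infty\log^3(d+n)$. Then*
$$\gamma^{-1}\min\{\nu_\Sigma,\rho_0\}\le\mathcal R_0\le\sup_{\mathcal P_0}\mathbb E\|\widehat\Sigma_n-\Sigma\|\le\gamma\Big(\sqrt{\frac{\tilde\nu\nu_\Sigma}{n}}+\frac{\tilde\nu}{n}\Big).$$
*If $\nu_\mu+\nu_\infty\log^3(d+n)=o(\nu_2)$ and $\rho_0\log^2d=o(\nu_\Sigma)$, then $\mathcal R_0\sim2\rho_0$, and RV attains this risk.*

**Corollary 2.5.** *Let $d\to\infty$, $\nu_\Sigma=1$, $\nu_2=d$ and $1\le\nu_\infty\le d/\log^3d$. Then*
$$\mathcal R_0\to0\iff\frac nd\to\infty,\qquad\qquad \mathcal R\to0\iff\frac{n}{d\log(e\nu_\infty)}\to\infty.$$

The idea behind the lower bound is as follows. Split the space into about $\nu_\infty/\nu_\Sigma$ orthogonal blocks, and let the volatility visit them in turn, over many rounds. Each visit leaves an estimation error with a semicircular spectrum. Without leverage, these errors add up to another semicircle, whose edge gives the constant $2$.

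With leverage, the blocks can be rebuilt after each round from directions that have accumulated similar errors. The errors then add like scalar random walks, and the largest of $\nu_\infty/\nu_\Sigma$ such walks gives $\sqrt{2\ell}$. The difficulty is that the statistician sees the new blocks and might infer the errors from them. We arrange that the blocks reveal nothing.

### 2.3 Selection of tuning parameter

CNP take $2\|\widehat\Sigma_n-\Sigma\|$ as the ideal amount of shrinkage. For a divisor $L$ of $n$, they estimate it by
$$\lambda^*=\frac{2}{L^{3/2}}\sum_{l=1}^L\|\widehat\Sigma_{n,l}-\widehat\Sigma_n\|,\qquad \widehat\Sigma_{n,l}=L\sum_{i\equiv l\ (\mathrm{mod}\ L)}(\Delta_i^nY)(\Delta_i^nY)^\top.$$
For i.i.d. data with decaying eigenvalues, resampling is known to estimate the spectral error (Lopes, Erichson and Mahoney, 2023). Under Assumption (A), no method can estimate even its order of magnitude.

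**Theorem 2.6.** *Assume (2.1) and $\nu_\infty\log^3(d+n)=O(\nu_2)$, and let $L\le n\nu_\Sigma/\nu_2$. There are driftless models $\mathbb Q\in\mathcal P$ and $\mathbb Q_0\in\mathcal P_0$, depending on $n$, such that:*

*(i) the total variation distance between the laws of the returns under $\mathbb Q$ and $\mathbb Q_0$ tends to zero;*

*(ii) $\|\widehat\Sigma_n-\Sigma\|/\rho\to\sqrt2$ in probability under $\mathbb Q$, whereas $\|\widehat\Sigma_n-\Sigma\|=O_P(\rho_0)$ under $\mathbb Q_0$;*

*(iii) $\lambda^*=O_P(\rho_0)$ under both models.*

Under $\mathbb Q$, subsampling therefore understates the error by a factor of order at least $\sqrt\ell$. The hypothesis of the oracle and rank inequalities of CNP then fails for $\lambda^*$ with probability tending to one. Conversely, any data-driven $\lambda$ that meets this hypothesis with probability tending to one, uniformly over $\mathcal P$, overstates the error by at least that order under $\mathbb Q_0$.

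## 3 Conclusion

Leverage multiplies the minimax spectral risk for the QV by $\sqrt{\ell/2}$ asymptotically, when the conditions of Theorems 2.3(ii) and 2.4 hold. RV is optimal with or without it, but the returns do not reveal how accurate RV is. A uniformly valid penalty must therefore allow for the logarithm or rely on a restriction of the leverage.

Two limitations remain. When $\nu_2<\nu_\infty\ell$, our upper and lower bounds can differ by a factor of order up to $\sqrt\ell$. Also, the least favorable volatility is piecewise constant and reacts to returns at the sampling frequency. We do not claim that standard parametric models incur the same loss.

## A Appendix of proofs

By rescaling, we take $\nu_\infty=1$ unless stated otherwise, and write $r=\nu_2$, $s=\nu_\Sigma$ and $\Delta=1/n$. Let $X_t=\int_0^t\sigma_u\,dW_u$ and
$$M=\sum_{i=1}^n(\Delta_i^nX)(\Delta_i^nX)^\top-\Sigma.$$
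The $d\times n$ matrix of drift increments has squared spectral norm at most $\nu_\mu\Delta$. The matrix of increments of $X$ has squared spectral norm at most $s+\|M\|$. Expanding $\widehat\Sigma_n$ gives, for every $\delta\in(0,1]$,
$$\|\widehat\Sigma_n-\Sigma\|\le(1+\delta)\|M\|+2\sqrt{\nu_\mu s\Delta}+2\nu_\mu\Delta/\delta.\tag{A.1}$$

We begin with a smooth substitute for the largest eigenvalue.

**Lemma A.1.** *Let $k>0$ and $\eta\in(0,1]$. There is a smooth function $\Psi$ on the symmetric $d\times d$ matrices with $\Psi(0)\le0$ and*
$$\Psi(H)\ge k\big(\lambda_{\max}(H)-\log(2e/\eta)\big).$$
*Its gradient $N=\nabla\Psi(H)$ satisfies $N\succeq0$ and $\operatorname{tr}N=k$. With $\widetilde N=N+\eta I$, for all symmetric $E$,*
$$\nabla^2\Psi(H)[E,E]\le\operatorname{tr}\big(E\widetilde NE(I+\widetilde N)\big).$$

**Proof.** Put $y_0=\log(1+1/\eta)$ and $h(y)=(e^{y_0-y}-1)^{-1}$ for $y<y_0$, so that $h(0)=\eta$. Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $0<\chi'\le1$ on $(0,\infty)$, and $\chi'=1$ on $[1,\infty)$. Define $x_0$ by $\chi(x_0)=y_0$. Then $0<x_0\le y_0+1\le\log(2e/\eta)$.

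On $(-\infty,x_0)$, let $\varphi=h\circ\chi-\eta$ and $f(x)=\int_0^x\varphi$. Both functions are nonnegative, and $f$ is convex. Set
$$\Psi(H)=\min_{u>\lambda_{\max}(H)-x_0}\big\{ku+\operatorname{tr}f(H-uI)\big\}.$$
The map $u\mapsto\operatorname{tr}\varphi(H-uI)$ decreases from $\infty$ to $0$, and its derivative is negative wherever it is positive. Hence the minimizer $u(H)$ is the unique solution of $\operatorname{tr}\varphi(H-uI)=k$, and it is smooth by the implicit function theorem. Taking $u=0$ gives $\Psi(0)\le0$. The lower bound follows from $\Psi(H)\ge ku(H)$.

Fix $H$ and $u=u(H)$. Near $H$, the function $H'\mapsto ku+\operatorname{tr}f(H'-uI)$ dominates $\Psi$, with equality at $H$. It therefore has the same gradient at $H$, namely $N=\varphi(H-uI)$, and its Hessian dominates that of $\Psi$. In an eigenbasis of $H-uI$, with eigenvalues $x_i$, this gives
$$\nabla^2\Psi(H)[E,E]\le\sum_{i,j}\frac{\varphi(x_i)-\varphi(x_j)}{x_i-x_j}E_{ij}^2,$$
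with the usual convention for equal arguments.

We have $e^{y-y_0}(1+h(y))=h(y)$ and
$$h(y)-h(y')=(e^{y-y_0}-e^{y'-y_0})(1+h(y))(1+h(y')).$$
Since $(e^y-e^{y'})/(y-y')\le(e^y+e^{y'})/2$ and $\chi$ is $1$-Lipschitz, the divided difference above is at most
$$\tfrac12\big[h_i(1+h_j)+h_j(1+h_i)\big],\qquad h_i=h(\chi(x_i)).$$
The $h_i$ are the eigenvalues of $\widetilde N$, which proves the claim. ∎

**Proof of Theorem 2.1.** For $t$ in the $i$th sampling interval, put
$$e_t=t-(i-1)\Delta,\qquad Z_t=X_t-X_{(i-1)\Delta},\qquad z_t=|Z_t|^2.$$
By Itô's formula, $M=M_1$, where $M_0=0$ and $dM_t=Z_t\,dX_t^\top+dX_t\,Z_t^\top$.

*Step 1: the running increment.* Let $q=\delta/(4\Delta)$ and fix $t$. For $u\in[(i-1)\Delta,t]$, set $g(u)=q/(1-2q(t-u))$. Then $g'=-2g^2$ and $g\le(1+\delta)q$. Because $\|c\|\le1$ and $\operatorname{tr}c\le r$, Itô's formula shows that $\exp\big(g(u)z_u-r\int_{(i-1)\Delta}^ug\big)$ is a supermartingale. Hence
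$$\mathbb E\big[e^{qz_t}\mid\mathcal F_{(i-1)\Delta}\big]\le e^{(1+\delta)qre_t}.\tag{A.2}$$
For $V_t=(z_t-re_t-2\delta r\Delta)_+$, it follows that
$$\mathbb E\big[e^{qV_t}\mid\mathcal F_{(i-1)\Delta}\big]\le1+e^{-\delta^2r/4}\le1+s.$$
Jensen's inequality on each interval and successive conditioning give $\mathbb E\exp(qn\int_0^1V_t\,dt)\le e^{ns}$. So, with probability at least $1-e^{-\tau}$,
$$\int_0^1V_t\,dt\le4\Delta(s+\tau\Delta)/\delta.\tag{A.3}$$

*Step 2: a supermartingale.* Apply Lemma A.1 with $k=\delta r$ and $\eta=\delta^2s$. For $0<|\theta|\le\delta/(36r\Delta)$, define
$$\kappa=\tfrac12\theta^2(1+\delta)^2(1+17\delta)\le36\theta^2,\qquad \alpha=\kappa(1+2\delta)r\Delta,$$
$$H_t=\theta M_t+\kappa r(\Delta-e_t)Z_tZ_t^\top-\alpha\int_0^tc_u\,du.$$
The middle term vanishes at both ends of every sampling interval. Thus $H$ is continuous, $H_0=0$, and $H_1=\theta M-\alpha\Sigma$. Dropping time indices,
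$$dH=w\,dM+\big[(\kappa r(\Delta-e)-\alpha)c-\kappa rZZ^\top\big]dt,$$
where $w=\theta+\kappa r(\Delta-e)$ satisfies $|w|\le(1+\delta)|\theta|$.

With $N=\nabla\Psi(H)$, write
$$a=Z^\top NZ,\qquad b=\operatorname{tr}(Nc),\qquad \tilde a=a+\eta z,\qquad \tilde b=b+\eta\operatorname{tr}c.$$
Note that $0\le b\le k$ and $\tilde b\le2\delta r$. The local martingale part of $\Psi(H)$ is $U=\int2wZ^\top N\,dX$, and $d\langle U\rangle\le4w^2\tilde a\tilde b\,dt$.

The second-order term in Itô's formula is $\frac12w^2Q\,dt$. Here $Q=\sum_l\nabla^2\Psi(H)[E_l,E_l]$, where $E_l=Z\sigma_l^\top+\sigma_lZ^\top$ and $\sigma_l$ is the $l$th column of $\sigma$. By Lemma A.1,
$$Q\le\tilde a(\operatorname{tr}c+\tilde b)+\tilde b(z+\tilde a)+2Z^\top\widetilde NcZ+2Z^\top\widetilde Nc\widetilde NZ.$$
We have $Z^\top\widetilde Nc\widetilde NZ\le\tilde a\tilde b$. By the Cauchy–Schwarz inequality,
$$2Z^\top\widetilde NcZ\le2(\tilde a\tilde bz)^{1/2}\le r^{-1/2}(\tilde ar+\tilde bz).$$
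Since $r^{-1/2}\le\delta$ and $8\tilde a\tilde b\le16\delta\tilde ar$, we obtain
$$\tfrac12w^2(Q+4\tilde a\tilde b)\le\kappa(\tilde ar+\tilde bz)\le\kappa(ar+bz+2\eta rz).$$
The first-order drift of $\Psi(H)$ is $(\kappa r(\Delta-e)-\alpha)b-\kappa ra$. Therefore the total drift plus $\frac12\,d\langle U\rangle/dt$ is at most
$$\kappa\big[(z-re-2\delta r\Delta)b+2\eta rz\big]\le\kappa k(3V+6\delta rs\Delta),$$
where we used $z\le3r\Delta+V$ and $\eta r=\delta sk\le k$.

As $\exp(U-\langle U\rangle/2)$ is a supermartingale, with probability at least $1-e^{-\tau}$,
$$\Psi(H_1)\le\tau+\kappa k\Big(3\int_0^1V_t\,dt+6\delta rs\Delta\Big).\tag{A.4}$$

*Step 3: optimization.* Intersect (A.3) with (A.4) for both signs of $\theta$. Lemma A.1 and $\Sigma\preceq sI$ give
$$|\theta|\,\|M\|\le\ell+\log\frac2{\delta^2}+\frac\tau{\delta r}+\kappa(1+8\delta)rs\Delta+\frac{12\kappa\Delta(s+\tau\Delta)}\delta.$$
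We have $\log(2/\delta^2)\le2/\delta$, $12/\delta\le3\delta r$, and $12\kappa\Delta^2\le1/r$. With $\ell'=\ell+2(1+\tau/r)/\delta$, it follows that
$$|\theta|\,\|M\|\le\ell'+\kappa(1+11\delta)rs\Delta.$$
Choosing $|\theta|=\min\{\sqrt{2\ell'/(rs\Delta)},\ \delta/(36r\Delta)\}$ yields
$$\|M\|\le(1+C\delta)\sqrt{2\ell'rs\Delta}+36\ell'r\Delta/\delta.$$
The theorem follows from (A.1), $\nu_\mu\le r$, and $(\sqrt{2\ell'}+2)^2\le2(1+\delta)(\ell'+2/\delta)$. ∎

**Proof of Corollary 2.2.** Apply Theorem 2.1 with $\delta=1$, replacing $\nu_2$ by $\nu_2+4\nu_\infty\ell$ and $\tau$ by $\tau+\log3$. This gives $2\|\widehat\Sigma_n-\Sigma\|\le\lambda$ with the stated probability. On that event, both $\widehat\Sigma_n^\lambda$ and $\Sigma$ lie between $0$ and $\|\Sigma\|I$. Together with $\|\widehat\Sigma_n^\lambda-\widehat\Sigma_n\|\le\lambda/2$, this proves the spectral bound. The Frobenius bound holds on the same event by Proposition 2.2 of CNP. ∎

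For the lower bounds, we need three facts about $G\sim\mathcal W_p(N)$.

**(W1)** For $N\ge p$ and $t>0$, each of the events $\sqrt{\lambda_{\max}(G)}>\sqrt N+\sqrt p+t$ and $\sqrt{\lambda_{\min}(G)}<\sqrt N-\sqrt p-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(W2)** If $p\to\infty$ and $N/p\to\infty$, the empirical spectral law of $\sqrt{N/p}\,(G/N-I)$ converges weakly in probability to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). This law is symmetric and has variance one.

**(W3)** In the same limit, $\mathbb E\|NG^{-1}-I\|^2=O(p/N)$.

To verify (W3), note that (W1) gives $\mathbb E\|G/N-I\|^2=O(p/N)$, which handles the event $\lambda_{\min}(G)\ge N/2$. Its complement has probability at most $e^{-N/C}$. The diagonal entries of $G^{-1}$ are inverse $\chi^2_{N-p+1}$ variables, so $\mathbb E\|NG^{-1}\|^4=O(p^4)$. The Cauchy–Schwarz inequality finishes the argument.

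We first study one visit to one block. Let $p\to\infty$ and $m/p\to\infty$, and put $a=\lceil\sqrt{mp}\,\rceil$ and $N=a+m$. Draw $\Lambda\sim\mathcal W_p(a)$. Given $\Lambda$, draw $x=(x_1,\dots,x_m)$ with i.i.d. centered Gaussian components of covariance $\Lambda^{-1}$.

**Lemma A.2.** *There are orthogonal matrices $O^+$ and $O^-$, each a function of $(\Lambda,x)$ and of independent random signs, and numbers $\xi_1\ge\dots\ge\xi_p$, such that:*

*(a) each of $O^\pm$ is Haar distributed and independent of $x$;*

*(b) for almost every orthogonal $O$,*
$$\mathbb E[a\Lambda^{-1}\mid O^+=O]-\mathbb E[a\Lambda^{-1}\mid O^-=O]=2\sqrt{p/m}\;O\operatorname{diag}(\xi)O^\top;$$

*(c) $p^{-1}\sum_i\delta_{\xi_i}$ converges weakly to the semicircle law on $[-2,2]$.*

**Proof.** Let $T=I+\sum_ix_ix_i^\top$. The joint density of $(\Lambda,x)$ is proportional to
$$\det(\Lambda)^{(N-p-1)/2}\exp\big(-\operatorname{tr}(\Lambda T)/2\big).$$
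Hence $G=T^{1/2}\Lambda T^{1/2}$ has law $\mathcal W_p(N)$ and is independent of $x$.

Let $g_1>\dots>g_p$ be the eigenvalues of $G^{-1}$. Let $O^+$ hold the corresponding eigenvectors, multiplied by independent uniform signs. By orthogonal invariance, $O^+$ is Haar distributed, and $x$, $O^+$ and $g$ are mutually independent. Let $O^-$ be $O^+$ with its columns in reverse order. This proves (a). Moreover,
$$\Lambda^{-1}=T^{1/2}O^\pm D^\pm(O^\pm)^\top T^{1/2},\qquad D^+=\operatorname{diag}(g_i),\quad D^-=\operatorname{diag}(g_{p+1-i}).$$

The law of $T$ is orthogonally invariant. So the map $A\mapsto\mathbb E[T^{1/2}AT^{1/2}]$ is self-adjoint, commutes with orthogonal conjugation, and preserves the traceless symmetric matrices. These form an irreducible representation of the orthogonal group, so the map acts on them as a scalar $\omega$. Since $D^+-D^-$ is traceless, (b) holds with
$$\xi_i=\frac{a\omega}{N}\sqrt{\frac mN}\;\frac{\mathbb E\tilde g_i-\mathbb E\tilde g_{p+1-i}}2,\qquad \tilde g_i=\sqrt{N/p}\,(Ng_i-1).$$

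For (c), observe that
$$\lambda_{\min}(T)\|A\|_2^2\le\operatorname{tr}(T^{1/2}AT^{1/2}A)\le\operatorname{tr}(TA^2).$$
Thus $\mathbb E\lambda_{\min}(T)\le\omega\le1+m/(a-p-1)$. Also, $T\succeq\Lambda^{-1/2}G'\Lambda^{-1/2}$ with $G'\sim\mathcal W_p(m)$. By (W1) and Fatou's lemma, $\omega\sim m/a$. The prefactor in $\xi_i$ therefore tends to one.

Fix $u\in(0,1)$ and let $i/p\to u$. By (W1) and (W2), $\tilde g_i$ converges in probability to the $(1-u)$-quantile of the semicircle law. By (W3), it also converges in mean. Symmetry of that law shows that $\xi_i$ has the same limit, which proves (c). ∎

**The least favorable models.** Fix $\varepsilon\in(0,1/2)$. Suppose that $B=1/s$ is an integer, and let $p=\lfloor r\rfloor$, so that $pB\le d$. Take integers $K$ and $m$ with
$$KBm\le n,\qquad KBm\sim n,\qquad p\to\infty,\qquad m/p\to\infty,\qquad \log(KB)=o(p).\tag{A.5}$$
Divide time into $K$ rounds, each made of $B$ periods of $m$ sampling intervals. Set $\mu=0$, and set $\sigma=0$ after the last round. All auxiliary random variables below are $\mathcal F_0$-measurable and independent of $W$.

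At the start of round $j$ we have $d\times p$ matrices $F_{j,1},\dots,F_{j,B}$, whose $pB$ columns are orthonormal. For $j=1$ they are deterministic. In period $(j,b)$, let
$$\sigma_t=\sqrt{(1-\varepsilon)a}\;F_{j,b}\Lambda_{j,b}^{-1/2}F_{j,b}^\top,$$
where the $\Lambda_{j,b}$ are i.i.d. $\mathcal W_p(a)$. The returns in this period are $\sqrt{(1-\varepsilon)a\Delta}\,F_{j,b}x_i$, where
$$x_i=\sqrt n\,\Lambda_{j,b}^{-1/2}F_{j,b}^\top\Delta_i^nW.$$
Since $F_{j,b}$ is known when the period starts, the pairs $(\Lambda_{j,b},x_{j,b})$ are i.i.d. copies of $(\Lambda,x)$.

At the end of the period we select an orthogonal matrix $O_{j,b}$. In the model $\mathbb P^\pm$, it is the matrix $O^\pm$ of Lemma A.2. In the model $\mathbb P^0$, it is an independent Haar matrix.

The blocks are then rebuilt using deterministic scores, starting from $y_{1,b}=0$:

1. Give the vector $F_{j,b}O_{j,b}\mathbf e_i$ the score $y_{j,b}+\xi_i$, where $\mathbf e_i$ is the $i$th coordinate vector.
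2. Sort these $pB$ vectors by decreasing score, breaking ties by the index $(b,i)$, and cut the list into $B$ consecutive groups of size $p$.
3. Let $F_{j+1,b}$ have the $b$th group as its columns, and let $y_{j+1,b}$ be the average score of that group.

Let $v$ be the first vector in the sorted list of round $K$, and let $y^*$ be its score.

By Lemma A.2(a), the array $(x_{j,b},O_{j,b})$ has the same law in all three models. The returns and $v$ are the same function of this array in each of them. Hence **the joint law of the returns and $v$ is identical under $\mathbb P^+$, $\mathbb P^-$ and $\mathbb P^0$.**

To enforce Assumption (A), let $\mathcal G$ be the event that $\Lambda_{j,b}\succeq(1-\varepsilon)aI$ for all $(j,b)$. By (W1), eventually
$$\mathbb P(\mathcal G^c)\le KBe^{-\varepsilon^2a/32}.\tag{A.6}$$
Define $\mathbb Q^\bullet=\mathbb P^\bullet(\,\cdot\mid\mathcal G)$ for $\bullet\in\{+,-,0\}$. As $\mathcal G\in\mathcal F_0$, $W$ remains a Brownian motion. On $\mathcal G$, we have $c_t\preceq F_{j,b}F_{j,b}^\top$ in period $(j,b)$. Thus $\|c_t\|\le1$, $\operatorname{tr}c_t\le r$, and $\|\Sigma\|\le Km\Delta\le s$. Consequently $\mathbb Q^\pm\in\mathcal P$ and $\mathbb Q^0\in\mathcal P_0$.

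**Lemma A.3.** *Under (A.5), uniformly over all estimators $\widetilde\Sigma$,*
$$\tfrac12\big(\mathbb E_{\mathbb Q^+}+\mathbb E_{\mathbb Q^-}\big)\|\widetilde\Sigma-\Sigma\|\ge\big((1-\varepsilon)y^*-o(1)\big)\Delta\sqrt{mp}.\tag{A.7}$$
*Furthermore, if $\xi^{(1)},\xi^{(2)},\dots$ are i.i.d. with law $p^{-1}\sum_i\delta_{\xi_i}$, then*
$$\mathbb P\big(\xi^{(1)}+\dots+\xi^{(K)}\ge y\big)>K/B\quad\Longrightarrow\quad y^*\ge y.\tag{A.8}$$

**Proof.** Set $S_0=0$ and
$$S_j=S_{j-1}+\sum_{b=1}^BF_{j,b}O_{j,b}\operatorname{diag}(\xi)O_{j,b}^\top F_{j,b}^\top.$$
We claim that, for $u=F_{j,b}O_{j,b}\mathbf e_i$, the mean of $u^\top S_ju$ is the score of $u$. First, $u^\top(S_j-S_{j-1})u=\xi_i$, because the blocks are orthogonal. Second, $O_{j,b}$ is Haar distributed and independent of $(F_{j,b},S_{j-1})$. So, by induction on $j$,
$$\mathbb E[u^\top S_{j-1}u]=p^{-1}\mathbb E\operatorname{tr}(F_{j,b}^\top S_{j-1}F_{j,b})=y_{j,b}.$$
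This proves the claim.

The matrices $F_{j,b}$ and the vector $v$ depend only on the $O$'s. Conditioning on all the $O$'s and applying Lemma A.2(b) in each period, we find for $\Theta=v^\top\Sigma v$ that
$$\mathbb E_{\mathbb P^+}\Theta-\mathbb E_{\mathbb P^-}\Theta=2(1-\varepsilon)\Delta\sqrt{mp}\;\mathbb E[v^\top S_Kv]=2(1-\varepsilon)\Delta\sqrt{mp}\;y^*.$$
Let $\widetilde\Theta$ be the projection of $v^\top\widetilde\Sigma v$ onto $[0,s]$. It has the same mean under $\mathbb P^+$ and $\mathbb P^-$. The left-hand side above therefore equals
$$\mathbb E_{\mathbb P^+}(\Theta-\widetilde\Theta)+\mathbb E_{\mathbb P^-}(\widetilde\Theta-\Theta).$$

On $\mathcal G$, we have $\Theta\in[0,s]$, so $|\Theta-\widetilde\Theta|\le\|\widetilde\Sigma-\Sigma\|$. By (W3) and $KBm\Delta\le1$, we also have $\mathbb E_{\mathbb P^\pm}\|\Sigma\|^2=O(1)$. The event $\mathcal G^c$ thus contributes $O(\mathbb P(\mathcal G^c)^{1/2})$. This is $o(\Delta\sqrt{mp})$ by (A.6), because $\log(KB)=o(a)$ and eventually $\Delta\sqrt{mp}\ge1/(2KBa)$. This proves (A.7).

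For (A.8), let $\pi_j(y)$ be the fraction of indices $b$ with $y_{j,b}\ge y$. In round $j$, the fraction of vectors with score at least $y$ is $\mathbb E\pi_j(y-\xi^{(j)})$. After sorting, all but fewer than $p$ of these vectors lie in groups made up entirely of such vectors. Hence
$$\pi_{j+1}(y)\ge\mathbb E\pi_j(y-\xi^{(j)})-1/B.$$
Iterating from $\pi_1(y)=\mathbf 1\{y\le0\}$ gives $\pi_{K+1}(y)\ge\mathbb P(\sum_{j\le K}\xi^{(j)}\ge y)-K/B$. If this is positive, then $y^*\ge y_{K+1,1}\ge y$. ∎

**Proof of Theorem 2.3.** *Step 1: upper bounds.* If $\nu_\infty\ell\le\nu_2$, integrating the tail bound in Corollary 2.2 gives $\mathbb E\|\widehat\Sigma_n-\Sigma\|\le C(\rho+\rho^2/s)$. The zero estimator has loss at most $s$. Together these prove the upper bound in (i).

Under (2.1), let $\delta\to0$ so slowly that $\delta^2r\ge4\ell$, $\delta\ell\to\infty$ and $\rho/(\delta s)\to0$. Theorem 2.1 then gives $\|\widehat\Sigma_n-\Sigma\|/\rho\le\sqrt2+o(1)(1+\tau)$ with probability at least $1-3e^{-\tau}$, uniformly in $\tau$ and in the model. Hence
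$$\sup_{\mathcal P}\mathbb E\big(\|\widehat\Sigma_n-\Sigma\|/\rho-\sqrt2\big)_+\to0.\tag{A.9}$$
The claim for the PRV follows from $\|\widehat\Sigma_n^\lambda-\widehat\Sigma_n\|\le\lambda/2$.

*Step 2: the lower bound in (ii).* Replacing $\nu_\infty$ by $\nu_\Sigma\lfloor\nu_\infty/\nu_\Sigma\rfloor$ shrinks the class, preserves (2.1), and changes $\ell$ by at most $\log2$. So we may assume that $B=1/s$ is an integer. Note that $\log B\sim\ell$.

Choose $z>0$ so large that the standard Gaussian tail at $z$ exceeds $e^{-(1+\varepsilon)z^2/2}$. By the central limit theorem for semicircular variables and Lemma A.2(c), there is a fixed integer $K_0$ such that eventually
$$\mathbb P\big(\xi^{(1)}+\dots+\xi^{(K_0)}>z\sqrt{K_0}\big)>e^{-(1+\varepsilon)z^2/2}.$$
Put
$$J=\Big\lfloor\frac{2\log B}{(1+2\varepsilon)z^2}\Big\rfloor,\qquad K=JK_0,\qquad m=\Big\lfloor\frac n{KB}\Big\rfloor.$$
Then $K\asymp\ell$ and $m/p\asymp s^2/\rho^2$, so (2.1) implies (A.5). Splitting the sum into $J$ independent parts, we get eventually
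$$\mathbb P\Big(\sum_{j\le K}\xi^{(j)}\ge Jz\sqrt{K_0}\Big)\ge B^{-(1+\varepsilon)/(1+2\varepsilon)}>K/B.$$
By (A.8), $y^*\ge Jz\sqrt{K_0}\sim\sqrt{2K\ell/(1+2\varepsilon)}$. Since $\Delta\sqrt{Kmp}\sim\rho_0$, (A.7) gives
$$\tfrac12\big(\mathbb E_{\mathbb Q^+}+\mathbb E_{\mathbb Q^-}\big)\|\widetilde\Sigma-\Sigma\|\ge\Big(\frac{1-\varepsilon}{\sqrt{1+2\varepsilon}}-o(1)\Big)\sqrt2\,\rho.\tag{A.10}$$
Letting $\varepsilon\downarrow0$ proves (ii).

*Step 3: a single round.* Suppose only that $\nu_2/\nu_\Sigma\to\infty$ and $\rho_0=o(\nu_\Sigma)$. Reduce $\nu_\infty$ to $\nu_\Sigma$, and take $K=B=1$ and $m=n$. Then (A.5) holds. The volatility depends on $\Lambda$ alone, so $\mathbb Q^\pm\in\mathcal P_0$. Also $y^*=\xi_1$, and $\liminf\xi_1\ge2$ by Lemma A.2(c). By (A.7) and $\varepsilon\downarrow0$,
$$\liminf\mathcal R_0/\rho_0\ge2.\tag{A.11}$$

*Step 4: the lower bound in (i).* In this step, normalize $\nu_\Sigma=1$ instead, and put $t=\min\{1,\rho\}$. Suppose that $\mathcal R/t\to0$ along some sequence of parameters.

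Consider the constant spot variances $\mathbf e_1\mathbf e_1^\top$ and $(1-\frac1{2\sqrt n})\mathbf e_1\mathbf e_1^\top$. The corresponding laws of the returns have bounded Kullback–Leibler divergence. The two-point method gives $\mathcal R\ge\mathcal R_0\ge1/(C\sqrt n)$, and hence $nt^2\to\infty$.

Choose $A\to\infty$ so slowly that $A\mathcal R^2/t^2\to0$ and $nt^2/A\to\infty$. The continuous function
$$x\mapsto x\log\big(e\min\{\nu_\infty,\sqrt x\}\big)$$
equals $1$ at $x=1$ and is at least $\nu_2\ell/2\ge nt^2/2$ at $x=\nu_2$. So it equals $nt^2/A$ at some $\nu_2'\le\nu_2$, and $\nu_2'\to\infty$.

Consider the driftless subclass with bounds $\nu_2'$ and $\nu_\infty'=\min\{\nu_\infty,\sqrt{\nu_2'}\}$. Its parameters satisfy $\nu_\infty'\ell'=o(\nu_2')$ and $\rho'=t/\sqrt A\to0$. Along a subsequence, either $\ell'\to\infty$ and Step 2 applies, or $\ell'$ is bounded and Step 3 applies. In both cases $\liminf\mathcal R/\rho'>0$ along that subsequence. This contradicts the choice of $A$. ∎

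**Proof of Theorem 2.4.** The asymptotic lower bound is (A.11). The non-asymptotic one follows from Step 4 above with $\nu_\infty=\nu_\Sigma$, since that argument then uses only models in $\mathcal P_0$.

For the upper bounds, we use two known inequalities. For a centered random $d\times d$ matrix $Z$, put
$$\varsigma^2=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\},\qquad \upsilon^2=\sup_{\|A\|_2\le1}\operatorname{Var}\operatorname{tr}(A^\top Z).$$
If $Z$ is Gaussian, then by Bandeira, Boedihardjo and van Handel (2023, Corollary 2.2 and Lemma 2.5),
$$\mathbb E\|Z\|\le C(\varsigma+\upsilon\log^{3/2}d).\tag{A.12}$$
If $Z$ is a sum of independent centered symmetric matrices of norm at most $R$, then by Theorem 1.4 of that paper, which draws on Brailovskaya and van Handel (2024),
$$\mathbb E\|Z\|\le2\varsigma+C\big(\upsilon^{1/2}\varsigma^{1/2}\log^{3/4}d+R^{1/3}\varsigma^{2/3}\log^{2/3}d+R\log d\big).\tag{A.13}$$

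Condition on $\sigma$. The vectors $X_i=\Delta_i^nX$ are then independent and centered Gaussian, with covariances $C_i$ satisfying
$$\|C_i\|\le\Delta,\qquad \operatorname{tr}C_i\le r\Delta,\qquad \sum_iC_i=\Sigma.$$
Let $(X_i')$ be an independent copy. The arrays $U_i=(X_i+X_i')/\sqrt2$ and $V_i=(X_i-X_i')/\sqrt2$ are again independent copies. By Jensen's inequality,
$$D:=\mathbb E\|M\|\le2\,\mathbb E\Big\|\sum_iU_iV_i^\top\Big\|.$$
Given the matrix $V=(V_1,\dots,V_n)$, the last sum is Gaussian, with
$$\varsigma^2\le s\max_i|V_i|^2+r\Delta\|V\|^2,\qquad \upsilon^2\le\Delta\|V\|^2.$$
By (A.2) with $\delta=1$, we have $\mathbb Ee^{n|V_i|^2/4}\le e^{r/2}$, so $\mathbb E\max_i|V_i|^2\le C\Delta(r+\log n)$. Also $\mathbb E\|V\|^2\le s+D$. Thus (A.12) gives $D\le C\sqrt{\tilde\nu\Delta(s+D)}$, and hence
$$D\le C\big(\sqrt{\tilde\nu s\Delta}+\tilde\nu\Delta\big).\tag{A.14}$$
With (A.1), this proves the non-asymptotic upper bound.

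For the constant $2$, let $\bar X_i=X_i\mathbf 1\{|X_i|^2\le4r\Delta\}$. The same exponential moment and the Cauchy–Schwarz inequality give
$$\mathbb E\big[|X_i|^{2j};\ \bar X_i\ne X_i\big]\le C(r\Delta)^je^{-r/4},\qquad j=1,2.$$
The assumptions imply $nre^{-r/4}\to0$ and $r\Delta=o(\rho_0)=o(s)$. So $M$ differs by $o(\rho_0)$ in mean spectral norm from
$$Z=\sum_i\big(\bar X_i\bar X_i^\top-\mathbb E\bar X_i\bar X_i^\top\big).$$
We have $\mathbb E|X_i|^2X_iX_i^\top=\operatorname{tr}(C_i)C_i+2C_i^2$. For symmetric $A$, we also have $\operatorname{Var}(X_i^\top AX_i)\le2\Delta\operatorname{tr}(AC_iA)$. Therefore $Z$ satisfies
$$\varsigma^2\le(r+2)s\Delta,\qquad \upsilon^2\le4s\Delta+Cn(r\Delta)^2e^{-r/4}=O(s\Delta),\qquad R\le4r\Delta.$$
Now (A.13) gives $D\le(2+o(1))\rho_0$. We conclude by (A.1), with $\delta\to0$ slowly. ∎

**Proof of Corollary 2.5.** For large $d$ we have $\nu_\infty\ell\le d$, so Theorem 2.3(i) gives the statement about $\mathcal R$. If $n/d\to\infty$, then $\tilde\nu/n\to0$, so Theorem 2.4 gives the statement about $\mathcal R_0$. ∎

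**Proof of Theorem 2.6.** Use the models from Step 2 of the proof of Theorem 2.3, but with $m=L\lfloor n/(KBL)\rfloor$. Since $n/(KBL)\ge r/K\to\infty$, both (A.5) and (A.10) remain valid. By a diagonal argument, we may let $\varepsilon\to0$ so slowly that $\mathbb P(\mathcal G^c)\to0$ and the right-hand side of (A.10) is $(\sqrt2-o(1))\rho$. Set $\mathbb Q=\mathbb Q^+$ and $\mathbb Q_0=\mathbb Q^0$.

The returns have the same law under $\mathbb P^+$ and $\mathbb P^0$. The distance in (i) is therefore at most $2\mathbb P(\mathcal G^c)$, which tends to zero.

Let $D_n=\|\widehat\Sigma_n-\Sigma\|/\rho$. By (A.10) with $\widetilde\Sigma=\widehat\Sigma_n$, and (A.9) under $\mathbb Q^-$, we have $\mathbb E_{\mathbb Q}D_n\ge\sqrt2-o(1)$. Combined with (A.9) under $\mathbb Q$, this gives $\mathbb E_{\mathbb Q}|D_n-\sqrt2|\to0$. Under $\mathbb Q_0$, Theorem 2.4 applies with $\tilde\nu=O(\nu_2)$. This proves (ii).

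Finally, work under $\mathbb Q_0$ and condition on $\sigma$. Each period contains exactly $m/L$ indices from each residue class modulo $L$. Thus the $n/L$ independent Gaussian vectors $\sqrt L\,\Delta_i^nY$ with $i\equiv l$ have covariances that sum to $\Sigma$. Applying (A.14) with $L\Delta$ in place of $\Delta$ gives
$$\mathbb E\|\widehat\Sigma_{n,l}-\Sigma\|=O(\sqrt L\rho_0+Lr\Delta)=O(\sqrt L\rho_0),$$
because $L\le ns/r$. Hence $\mathbb E_{\mathbb Q_0}\lambda^*=O(\rho_0)$. By (i), $\lambda^*=O_P(\rho_0)$ under $\mathbb Q$ as well. ∎
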